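\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tcolorbox}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\RS}{\mathcal R_n^S}
\newcommand{\RG}{\mathcal R_n^G}
\newcommand{\CH}{C_{\mathcal H}}
\newcommand{\BH}{B_{\mathcal H}}

\title{\bf Sparse Data Augmentation with Optimal Group-Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

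\begin{document}
\maketitle

\begin{abstract}
Data augmentation averages a loss over a finite group $G$ of transformations. We ask how many random elements of $G$ are needed to find an $\epsilon$-stationary point of the resulting smooth nonconvex objective with probability $1-\delta$. Tahmasebi and Weber showed that gradient descent (GD) on a fixed independent sample succeeds with $\cO(\epsilon^{-2}\log(|G|/\delta))$ group-oracle calls. Under their assumptions, for unconstrained problems, we reduce this to $\cO(\log(1/\epsilon)+\log(1/\delta))$ calls by augmenting with products of the sampled transformations. The bound does not depend on the group, the number of parameters, or the number of data points. We also show that their algorithm, unchanged, needs only $\cO(\epsilon^{-2}\log(1/(\epsilon\delta)))$ calls. Matching lower bounds identify the worst-case complexity as $\Theta(\log(\min\{|G|,1/\epsilon\}/\delta))$ for arbitrary algorithms, and as $\epsilon^{-2}$ times this quantity for GD on an independent sample. With so few samples, group averaging cannot in general be approximated in operator norm. Our proof instead uses a superposition argument that exploits the fact that the approximation error is a gradient field.
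\end{abstract}

\tableofcontents

\section{Introduction}

Let $x_1,\dots,x_n$ be data points with losses $\ell_i(x_i;\theta)$, where $\theta\in\R^p$, and let a finite group $G$ act on the data domain. For a nonempty multiset $S$ of elements of $G$, data augmentation replaces the empirical risk by
\begin{equation}
\RS(\theta)\coloneqq\frac1{n|S|}\sum_{i=1}^n\sum_{g\in S}\ell_i(g\cdot x_i;\theta).
\end{equation}
The objective of interest is $\RG$, which uses the whole group. Groups of permutations or sign changes are usually too large to enumerate, and sometimes each valid transformation has to be acquired at a cost. \citet{tw} therefore measure a method by its \emph{group-oracle complexity}, the number of independent uniform elements of $G$ that it requests.

\paragraph{One-shot augmentation.}
Stochastic gradient descent with fresh transformations at each step makes $\cO(\epsilon^{-4})$ requests. \citet{tw} instead draw one independent sample $S$ and run GD on $\RS$. Under a reproducing kernel Hilbert space (RKHS) condition, they prove that $|S|=\cO(\epsilon^{-2}\log|G|)$ suffices.

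Their proof compares the sampled and full averaging operators in operator norm. Such an argument cannot avoid $\log|G|$. Fewer than $d$ elements of $\{\pm1\}^d$ always lie in the kernel of a nontrivial character, and on that character the two operators differ by $1$. An optimizer, however, needs only one stationary point, which suggests the following question.
\begin{tcolorbox}
\centering
\emph{How many group samples does stationarity require, and must this number grow with the group?}
\end{tcolorbox}

\paragraph{Composed augmentation.}
Stored transformations can be applied one after another. Thus $k$ samples $g_1,\dots,g_k$ give access to the subproducts
\begin{equation}\label{eq:subproduct}
g_1^{a_1}g_2^{a_2}\cdots g_k^{a_k},\qquad a\in\{0,1\}^k,
\end{equation}
without further requests. We form $S$ from $m$ random subproducts and run GD on $\RS$.

\paragraph{Main result.}
We prove that $k=\cO(\log(1/\epsilon))$ samples and $m=\cO(\epsilon^{-2}\log(1/\epsilon))$ subproducts suffice for every finite group, and that the number of samples is optimal in the worst case. The guarantee holds even when the samples generate a vanishing fraction of $G$. Table~\ref{tab} lists the resulting rates.

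\begin{table}[t]
\centering\footnotesize
\caption{Orders of growth for $\epsilon$-stationarity, with the failure probability and the regularity constants fixed. For $|G|\ge1/\epsilon$, the last two oracle counts are worst-case optimal, for that algorithm and among all algorithms, respectively.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Transformations per step & Iterations & Group-oracle calls\\
\midrule
Streaming group-SGD & $1$ & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
Generate $G$, then full GD (classical) & $|G|$ & $\epsilon^{-2}$ & $\log|G|$\\
Independent $S$ \citep{tw} & $\epsilon^{-2}\log|G|$ & $\epsilon^{-2}$ & $\epsilon^{-2}\log|G|$\\
\midrule
Independent $S$ (Theorem~\ref{thm:main}) & $\epsilon^{-2}\log(1/\epsilon)$ & $\epsilon^{-2}$ & $\epsilon^{-2}\log(1/\epsilon)$\\
Composed $S$ (Theorem~\ref{thm:main}) & $\epsilon^{-2}\log(1/\epsilon)$ & $\epsilon^{-2}$ & $\log(1/\epsilon)$\\
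\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item Composed augmentation finds an $\epsilon$-stationary point with $\cO(\log(1/(\epsilon\delta)))$ oracle calls. The same proof replaces $\log|G|$ by $\log(1/\epsilon)$ for the algorithm of \citet{tw} (Theorem~\ref{thm:main}).
\item Both rates are tight up to constant factors for large groups (Theorems~\ref{thm:lower-all} and~\ref{thm:lower-iid}).
\item The main tool is a uniform gradient approximation on balls whose constants do not involve $|G|$, $p$, $n$, or the dimension of the RKHS (Theorem~\ref{thm:uniform}).
\item If the RKHS condition is weakened to bounded variance, then $\cO(\log(p/(\epsilon\delta)))$ calls still suffice (Theorem~\ref{thm:variance}).
\end{itemize}

\subsection{Related Work}

Group-theoretic and kernel accounts of data augmentation are given by \citet{chen} and \citet{dao}. The closest work to ours is \citet{tw}, from which we take the oracle model, the assumptions, and the reduction of convergence to uniform gradient approximation. Their spectral bound builds on sparse averaging \citep{twapprox} and on the expansion of random Cayley graphs \citep{ar}.

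Group-independent guarantees are known for function spaces of finite dimension $r$. \citet{twj} obtain uniform averaging error of order $\sqrt{\log\min\{r,|G|\}/|S|}$. \citet{stjj} recover the invariant subspace exactly from $\cO(r^2+r\log(1/\delta))$ random elements, given their representation matrices. Our main bound has no dependence on $r$, which may be infinite, and our algorithm accesses the losses only through their gradients.

Random subproducts and their second-moment analysis go back to \citet{er}, and it is classical that $\cO(\log|G|)$ random elements generate $G$. We claim no novelty for these facts. The new step is to control an optimization trajectory when there are far too few samples to generate the group. Appendix~\ref{app:related} credits further tools.

\subsection{Notation}
Sizes of multisets count repetitions. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert-space, or operator norm, according to its argument. We write $A^*$ for the adjoint and $\preceq$ for the positive semidefinite order. Logarithms are natural unless a base is shown.

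\section{Problem Statement}

Let $G$ act on a set $\mathcal X$ containing the data. We assume throughout that every map $\theta\mapsto\ell_i(g\cdot x_i;\theta)$ is \emph{$L$-smooth}, meaning that its gradient is $L$-Lipschitz. Given an initial point $\theta_0$ and $\delta\in(0,1)$, the task is to output $\widehat\theta$ such that
\begin{equation}\label{eq:goal}
\mathbb P\bigl(\|\nabla\RG(\widehat\theta)\|\le\epsilon\bigr)\ge1-\delta .
\end{equation}
The group is accessed through an oracle that returns independent uniform elements. An algorithm may store them, apply them repeatedly, and toss its own coins. Only oracle calls are counted.

The hypotheses of \citet{tw} are stated on a set $\Theta\subseteq\R^p$, while their iteration is unprojected and their descent lemma is stated on $\R^p$. We accordingly take $\Theta=\R^p$. This matters because our main proof uses the hypotheses away from the trajectory. Proposition~\ref{prop:domain} treats a smaller convex domain containing the iterates.

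\section{Main Results}

Algorithm~\ref{alg} has two sampling modes. The independent mode is the one-shot sparse GD of \citet{tw} and makes $m$ oracle calls. In that mode $k$ is only a parameter of the analysis. The composed mode makes $k$ calls, and it computes each augmented data point once, by at most $k$ applications of stored transformations. Both modes evaluate $nmT$ loss gradients.

\begin{algorithm}[ht]
\caption{One-Shot GD with Independent or Composed Sampling}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial point $\theta_0$, smoothness constant $L$, positive integers $k,m,T$
\STATE \emph{Independent mode:} obtain $w_1,\dots,w_m$ from the oracle
\STATE \emph{Composed mode:} obtain $g_1,\dots,g_k$ from the oracle, draw independent fair bits $a_{lj}$, and set $w_l=g_1^{a_{l1}}\cdots g_k^{a_{lk}}$ for $l=1,\dots,m$
\STATE Set $S=\{w_1,\dots,w_m\}$
\FOR{$t=0,\dots,T-1$}
\STATE $\theta_{t+1}=\theta_t-L^{-1}\nabla\RS(\theta_t)$
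\ENDFOR
\RETURN a point $\widehat\theta\in\{\theta_0,\dots,\theta_{T-1}\}$ minimizing $\|\nabla\RS\|$
\end{algorithmic}
\end{algorithm}

\subsection{Structural assumptions}

Write $h_{i,\theta}(x)\coloneqq\nabla_\theta\ell_i(x;\theta)$. The following two assumptions are those of \citet{tw}.

\begin{assumption}[Invariant gradient RKHS]\label{ass:rkhs}
All $h_{i,\theta}$ belong to an RKHS $\cH$ of functions $\mathcal X\to\R^p$ on which each operator $(V_gh)(x)\coloneqq h(g\cdot x)$ is unitary. Moreover, for all $h\in\cH$ and all $\theta$,
\[
\sup_{x\in\mathcal X}\|h(x)\|\le\CH\|h\|,\qquad \frac1n\sum_{i=1}^n\|h_{i,\theta}\|\le\BH .
\]
\end{assumption}

\begin{assumption}[Initial gap]\label{ass:gap}
Every nonempty multiset $S$ satisfies $\RS(\theta_0)-\inf\RS\le\Delta$.
\end{assumption}

Set $\sigma\coloneqq\CH\BH$. Since $\|\nabla\RG\|\le\sigma$ everywhere, only $\epsilon\le\sigma$ is of interest. Let $\cA$ be the real linear span of the operators $V_g$, and let $\Pi_S\coloneqq|S|^{-1}\sum_{g\in S}V_g$.

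\subsection{Spectral splitting and uniform approximation}

Although $\Pi_S-\Pi_G$ may have norm one, it is the sum of an operator of small norm and an operator that is exponentially small, in mean square, on each fixed vector.

\begin{proposition}[Spectral splitting]\label{prop:split}
Let $m\ge25k$, $\tau\coloneqq5\sqrt{k/m}$, and $\gamma\coloneqq2^{-k/2}$. In either mode there are random $D,Q\in\cA$ such that $\Pi_S-\Pi_G=D+2Q$, $\|D\|\le\tau$, and
\begin{equation}\label{eq:small}
\|Q\|\le1,\qquad \max\bigl\{\E\|Qh\|^2,\ \E\|Q^*h\|^2\bigr\}\le\gamma^2\|h\|^2\quad\text{for every fixed }h\in\cH .
\end{equation}
\end{proposition}

The gradient functions met by GD depend on $Q$, so \eqref{eq:small} does not apply to them directly. The next theorem removes this obstacle.

\begin{theorem}[Dimension-free gradient approximation]\label{thm:uniform}
Suppose Assumption~\ref{ass:rkhs} holds, and let $m\ge25k$, $r>0$, and $0<\alpha\le\sigma$. In either mode,
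\[
\sup_{\|\theta-\theta_0\|\le r}\|\nabla\RS(\theta)-\nabla\RG(\theta)\|\le10\sigma\sqrt{\frac km}+2\alpha
\]
except with probability at most $14\,\frac\sigma\alpha\bigl(1+\frac{Lr}\alpha\bigr)2^{-k/8}$.
\end{theorem}

\subsection{Convergence with logarithmically many oracle calls}

\begin{theorem}[Group-independent convergence]\label{thm:main}
Suppose Assumptions~\ref{ass:rkhs} and~\ref{ass:gap} hold, let $0<\epsilon\le\sigma$, and choose
\begin{equation}\label{eq:params}
T\ge\frac{8L\Delta}{\epsilon^2},\qquad
k\ge8\log_2\frac{560\,\sigma T}{\epsilon\delta},\qquad
m\ge\frac{1600\,\sigma^2k}{\epsilon^2}.
\end{equation}
Then Algorithm~\ref{alg} achieves \eqref{eq:goal} in either mode.
\end{theorem}

With the smallest admissible parameters, the composed mode makes
\begin{equation}
k=\cO\!\left(\log\frac{2\sigma}\epsilon+\log\Bigl(1+\frac{L\Delta}{\epsilon^2}\Bigr)+\log\frac1\delta\right)
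\end{equation}
oracle calls, and the independent mode makes $\cO(\sigma^2k/\epsilon^2)$. For comparison, the main theorem of \citet{tw} gives \eqref{eq:goal} in the independent mode, with the same $T$, when $m\ge\frac{32\sigma^2}{3\epsilon^2}\log\frac{2|G|}\delta$. We have not optimized constants, and in the independent mode their bound remains smaller for groups of moderate size.

The hypotheses can be relaxed in two ways, each at the price of $\cO(\log p)$ additional calls.

\begin{proposition}[Restricted parameter domains]\label{prop:domain}
Suppose smoothness and Assumptions~\ref{ass:rkhs} and~\ref{ass:gap} hold only on a convex set $\Theta$ that contains the iterates. Then Theorem~\ref{thm:main} remains true after adding $\log_2p$ to the lower bound on $k$.
\end{proposition}

\begin{theorem}[Convergence under bounded variance]\label{thm:variance}
Suppose Assumption~\ref{ass:gap} holds. In place of Assumption~\ref{ass:rkhs}, suppose that
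$|G|^{-1}\sum_{g\in G}\|\nabla\mathcal R_n^{\{g\}}(\theta)-\nabla\RG(\theta)\|^2\le\sigma_G^2$ for all $\theta$. Let $S$ consist of the $2^k-1$ subproducts \eqref{eq:subproduct} with $a\ne0$, and iterate
\[
\zeta_t=\nabla\RS(\theta_t)+\xi_t,\qquad\theta_{t+1}=\theta_t-\zeta_t/L,\qquad 0\le t<T,
\]
where the $\xi_t$ are independent and uniform on $[-\frac\epsilon{8\sqrt p},\frac\epsilon{8\sqrt p}]^p$. If $T\ge8L\Delta/\epsilon^2$ and $2^k\ge1+(4p\sigma_GT/(\epsilon\delta))^2$, then the iterate $\theta_t$ with the smallest $\|\zeta_t\|$ achieves \eqref{eq:goal}.
\end{theorem}

\subsection{Matching lower bounds}

Call an instance \emph{normalized} if $n=1$, $\theta_0=0$, and smoothness and Assumptions~\ref{ass:rkhs} and~\ref{ass:gap} hold with $L=\Delta=\CH=\BH=1$. An algorithm that knows $G$ explicitly needs no oracle. In the first bound, it therefore knows everything except which subgroup of a given group the oracle samples from.

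\begin{theorem}[Arbitrary algorithms]\label{thm:lower-all}
Let $d\ge1$, $0<\epsilon\le1/6$, and $M\coloneqq\min\{2^d-1,\lfloor(6\epsilon)^{-1/2}\rfloor\}$. There is a convex loss with $p=1$ that gives a normalized instance for every subgroup $G$ of $\{\pm1\}^d$ and has the following property. Any randomized algorithm that makes at most $k$ oracle calls and achieves \eqref{eq:goal} for every $G$ of index at most two satisfies
\[
k\ge\log_2\frac{M(1-\delta)}\delta .
\]
\end{theorem}

\begin{theorem}[GD on an independent sample]\label{thm:lower-iid}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $0<\epsilon\le c$, $\delta\le1/2$, and $M\coloneqq\min\{2^d-1,\lfloor\sqrt{c/\epsilon}\rfloor\}$. There is a normalized instance with $G=\{\pm1\}^d$ and $p=M$ on which the independent mode, for any $T$ and any rule for selecting an iterate, achieves \eqref{eq:goal} only if
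\[
m\ge\frac c{\epsilon^2}\log\frac M{32\delta}.
\]
\end{theorem}

\begin{corollary}[Optimal group-oracle complexity]\label{cor}
For $N_0\ge2$, $\delta\le1/64$, and sufficiently small $\epsilon$, put $\Lambda\coloneqq\log(\min\{N_0,1/\epsilon\}/\delta)$. Over normalized instances with $|G|\le N_0$, the optimal number of oracle calls is of order $\Lambda$. The number required by the independent mode is of order $\Lambda/\epsilon^2$.
\end{corollary}

\section{Proof Sketch}

Averaging over all subproducts amounts to multiplying the operators $(I+V_{g_j})/2$. Each factor halves the expected squared norm of a vector orthogonal to the invariant functions. Sampling $m$ elements introduces a further error, whose singular values above $\tau$ are rare by a moment estimate. These two facts give Proposition~\ref{prop:split}.

The contribution of $Q$ to the gradient error is the gradient of a scalar function $\phi^Q$. Suppose that $\phi^Q$ were typically large at some point $z$ chosen after seeing $Q$. Take independent copies $(Q_j,z_j)$ for $j\le N$, and superpose them:
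\[
z^\star=\E z+\sum_{j=1}^N(z_j-\E z).
\]
The displacement $z^\star-z_j$ is independent of $Q_j$. By \eqref{eq:small}, the function $\phi^{Q_j}$ is nearly constant in that direction, so it is still large at $z^\star$. Now $N$ errors are large at a single point. This forces one vector of bounded norm in $\cH$ to correlate with $N$ almost orthogonal vectors, which is impossible for large $N$.

Finite differences convert this bound on function values into Theorem~\ref{thm:uniform}. Assumption~\ref{ass:rkhs} controls only the average of the norms $\|h_{i,\theta}\|$, so we work with moments of order $1/2$ and use smoothness to cap each data point's contribution. This avoids a dependence on $n$. Finally, GD stays in a ball of radius polynomial in $1/\epsilon$, and the factor $2^{-k/8}$ absorbs all polynomial losses.

Theorem~\ref{thm:lower-all} holds because $k$ samples fall in a given subgroup of index two with probability $2^{-k}$. For Theorem~\ref{thm:lower-iid}, GD has to cross $M$ gates in sequence, and one character with a large empirical mean closes its gate permanently.

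\section{Conclusion}

For unconstrained problems under the invariant RKHS condition, the number of group samples needed for stationarity is bounded independently of the group. For large groups its worst-case order is $\log(1/(\epsilon\delta))$, while GD on an independent sample needs a further factor $\epsilon^{-2}$. These results concern oracle calls. We do not claim that the number of gradient evaluations is optimal, and we report no experiments. We leave open whether the $\log p$ terms in Proposition~\ref{prop:domain} and Theorem~\ref{thm:variance} are necessary.

\begin{thebibliography}{99}\small
\bibitem[Alon and Roichman(1994)]{ar} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 5(2):271--284, 1994.
\bibitem[Carmon et~al.(2020)]{cdhs} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
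\bibitem[Chen et~al.(2020)]{chen} S.~Chen, E.~Dobriban, and J.~H. Lee. A group-theoretic framework for data augmentation. \emph{JMLR}, 21(245):1--71, 2020.
\bibitem[Chor and Goldreich(1989)]{cg} B.~Chor and O.~Goldreich. On the power of two-point based sampling. \emph{Journal of Complexity}, 5, 1989.
\bibitem[Dao et~al.(2019)]{dao} T.~Dao, A.~Gu, A.~Ratner, V.~Smith, C.~De~Sa, and C.~R\'e. A kernel theory of modern data augmentation. In \emph{ICML}, 2019.
\bibitem[Erd\H{o}s and R\'enyi(1965)]{er} P.~Erd\H{o}s and A.~R\'enyi. Probabilistic methods in group theory. \emph{Journal d'Analyse Math\'ematique}, 14, 1965.
\bibitem[Fang et~al.(2018)]{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[Foster et~al.(2018)]{fss} D.~J. Foster, A.~Sekhari, and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059, 2018.
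\bibitem[Foster et~al.(2019)]{fsmall} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. arXiv:1902.04686, 2019.
\bibitem[Ghadimi and Lan(2013)]{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.
\bibitem[Greenberg and Mohri(2014)]{gm} S.~Greenberg and M.~Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. \emph{Statistics \& Probability Letters}, 86, 2014. arXiv:1306.1433.
\bibitem[Hoza and Klivans(2016)]{hk} W.~M. Hoza and A.~R. Klivans. Preserving randomness for adaptive algorithms. arXiv:1611.00783, 2016.
\bibitem[Livni(2024)]{livni} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
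\bibitem[Saks and Zhou(1999)]{sz} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58, 1999.
\bibitem[Soleymani et~al.(2026)]{stjj} A.~Soleymani, B.~Tahmasebi, P.~Jaillet, and S.~Jegelka. Efficient learning and symmetry discovery under exact invariances. In \emph{COLT}, 2026. arXiv:2609.07031.
\bibitem[Tahmasebi and Weber(2026a)]{tw} B.~Tahmasebi and M.~Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026.
\bibitem[Tahmasebi and Weber(2026b)]{twapprox} B.~Tahmasebi and M.~Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. In \emph{ICLR}, 2026.
\bibitem[Tahmasebi et~al.(2026)]{twj} B.~Tahmasebi, M.~Weber, and S.~Jegelka. Data augmentation: A Fourier analysis perspective. In \emph{COLT}, 2026. arXiv:2606.24418.
\end{thebibliography}

\appendix

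\section{Additional Related Work}\label{app:related}

\paragraph{Sample complexity of stationarity.}
Stochastic gradient descent uses $\cO(\epsilon^{-4})$ samples \citep{gl}, and variance reduction uses $\cO(\epsilon^{-3})$ \citep{spider}. For unstructured samples, order $\epsilon^{-2}$ is necessary even in convex problems \citep{fsmall}. Composed augmentation escapes this barrier because the group law creates new samples from old ones. \citet{fss} prove norm-based uniform convergence of gradients through vector Rademacher complexities, and \citet{livni} studies overfitting of full-batch GD on nonsmooth convex losses. The gates in Theorem~\ref{thm:lower-iid} are inspired by the chain functions of \citet{cdhs}.

\paragraph{Reusing randomness.}
Theorem~\ref{thm:variance} adapts two standard devices. One is estimation from pairwise independent samples \citep{cg}. The other is the perturbation of estimates so that one seed can serve many adaptive queries \citep{sz,hk}. The perturbation step introduces a dependence on the dimension, which the superposition argument avoids.

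\section{Proofs and Technical Background}

We translate the parameter so that $\theta_0=0$. Algorithm~\ref{alg} has finitely many random outcomes, so selections depending on them raise no measurability issues.

\subsection{Averaging operators and potentials}

We have $V_gV_{g'}=V_{g'g}$ and $V_g^*=V_{g^{-1}}$. Hence $\cA$ is a finite-dimensional algebra that contains $I$ and is closed under adjoints. Also $\Pi_G^*=\Pi_G$ and $V_g\Pi_G=\Pi_GV_g=\Pi_G$. Thus $\Pi_G$ is an orthogonal projection, each $V_g$ preserves $\ker\Pi_G$, and
\begin{equation}\label{eq:contraction}
\|\Pi_S-\Pi_G\|=\|\Pi_S(I-\Pi_G)\|\le1 .
\end{equation}

Let $J_ih\coloneqq h(x_i)$, so that $\|J_i\|\le\CH$. For $A=\sum_gc_gV_g\in\cA$, define the \emph{potential}
\[
\phi_i^A(\theta)\coloneqq\sum_gc_g\bigl(\ell_i(g\cdot x_i;\theta)-\ell_i(g\cdot x_i;0)\bigr).
\]
It satisfies $\phi_i^A(0)=0$ and $\nabla\phi_i^A(\theta)=J_iAh_{i,\theta}$. It therefore depends only on $A$, and does so linearly.

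We may assume that $\theta\mapsto h_{i,\theta}$ is continuous in $\cH$. Indeed, let $\cH_i$ be the orthogonal complement of the functions vanishing on the orbit $G\cdot x_i$, and replace $h_{i,\theta}$ by its projection onto $\cH_i$. This does not increase its norm and does not change $J_iAh_{i,\theta}$ for $A\in\cA$. Evaluation on the finite orbit is injective on $\cH_i$. So $\cH_i$ is finite-dimensional, and the projection is a linear function of the vectors $\nabla_\theta\ell_i(g\cdot x_i;\theta)$, which are continuous in $\theta$.

For $a,b\in\R^p$, put $h_i[a,b]\coloneqq\int_0^1h_{i,a+t(b-a)}\,dt$. Then
\begin{equation}\label{eq:line}
\phi_i^A(b)-\phi_i^A(a)=\bigl\langle A^*J_i^*(b-a),\,h_i[a,b]\bigr\rangle,\qquad
\frac1n\sum_{i=1}^n\|h_i[a,b]\|\le\BH .
\end{equation}

\subsection{Spectral splitting}

For independent uniform $g_1,\dots,g_k$, the average of $V_w$ over all subproducts $w$ in \eqref{eq:subproduct} is
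\[
\Pi^{(k)}\coloneqq\frac{I+V_{g_k}}2\cdots\frac{I+V_{g_1}}2 .
\]
The next lemma is the second-moment computation of \citet{er} in operator form.

\begin{lemma}[Halving]\label{lem:halving}
For every $h\in\cH$,
\[
\E\|(\Pi^{(k)}-\Pi_G)h\|^2=\E\|(\Pi^{(k)}-\Pi_G)^*h\|^2=2^{-k}\|(I-\Pi_G)h\|^2 .
\]
\end{lemma}
\begin{proof}
If $f\in\ker\Pi_G$ and $g$ is uniform, then $(f+V_gf)/2\in\ker\Pi_G$ and
\[
\E\bigl\|\tfrac12(f+V_gf)\bigr\|^2=\tfrac12\|f\|^2+\tfrac12\langle f,\Pi_Gf\rangle=\tfrac12\|f\|^2 .
\]
Apply this $k$ times, starting from $f=(I-\Pi_G)h$ and conditioning on the earlier factors. The adjoint is a product of the same form in the independent uniform elements $g_j^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $\overline\Pi=\Pi_G$ in the independent mode and $\overline\Pi=\Pi^{(k)}$ in the composed mode. Put $X_l=V_{w_l}-\overline\Pi$ and $Y=\Pi_S-\overline\Pi=m^{-1}\sum_lX_l$. The $X_l$ have norm at most $2$. They are independent and centered, conditionally on $g_1,\dots,g_k$ in the composed mode.

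Expand $(Y^*Y)^k$ as a sum over $2k$-tuples of indices. A term in which some index occurs exactly once has mean zero. Every other tuple uses at most $k$ distinct indices, so there are at most $\binom mkk^{2k}\le(\mathrm emk)^k$ such tuples. Hence
\begin{equation}\label{eq:moment}
\|\E(Y^*Y)^k\|\le(4\mathrm ek/m)^k\le(\tau^2/2)^k ,
\end{equation}
and the same bound holds for $\E(YY^*)^k$.

Let $P$ be the spectral projection of $Y^*Y$ for the interval $(\tau^2,\infty)$. Since $\cA$ is finite-dimensional, $Y^*Y$ has finite spectrum. So $P$ is a polynomial in $Y^*Y$ and belongs to $\cA$. Define
\[
D\coloneqq Y(I-P),\qquad Q\coloneqq\tfrac12YP+\tfrac12(\overline\Pi-\Pi_G).
\]
Then $D+2Q=\Pi_S-\Pi_G$ and $\|D\|\le\tau\le1$, so \eqref{eq:contraction} gives $\|Q\|\le1$. From $P\preceq\tau^{2-2k}(Y^*Y)^{k-1}$ and the fact that $P$ commutes with $Y^*Y$, we obtain
\[
(YP)^*(YP)\preceq\tau^{2-2k}(Y^*Y)^k,\qquad (YP)(YP)^*\preceq\tau^{2-2k}(YY^*)^k .
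\]
By \eqref{eq:moment}, both $\E\|YPh\|^2$ and $\E\|(YP)^*h\|^2$ are at most $2^{-k}\|h\|^2$. The same is true with $\overline\Pi-\Pi_G$ in place of $YP$, by Lemma~\ref{lem:halving}. Convexity of the squared norm yields \eqref{eq:small}.
\end{proof}

\subsection{The superposition lemma}

\begin{lemma}[Potentials at adaptively chosen points]\label{lem:super}
Suppose Assumption~\ref{ass:rkhs} holds. Let $(Q,z)\in\cA\times\R^p$ be a random pair taking finitely many values, with arbitrary dependence between $Q$ and $z$. If $Q$ satisfies \eqref{eq:small} for some $\gamma\in(0,1]$ and $\|z\|\le\rho$, then
\[
\frac1n\sum_{i=1}^n\E\,|\phi_i^Q(z)|^{1/2}\le3\sqrt{\sigma\rho}\;\gamma^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $N=\lceil1/\gamma\rceil$, and let $(Q_j,z_j)_{j\le N}$ be independent copies of $(Q,z)$. Let $i$ be uniform on $\{1,\dots,n\}$ and independent of these copies. In this proof, $\E$ includes the average over $i$. Define
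\[
y_j\coloneqq\sum_{l\ne j}(z_l-\E z),\qquad z^\star\coloneqq z_j+y_j,\qquad
h^\star\coloneqq h_i[0,z^\star],\qquad u_j\coloneqq Q_j^*J_i^*z_j .
\]
The point $z^\star$ does not depend on $j$. Applying \eqref{eq:line} on the segments $[0,z^\star]$ and $[z_j,z^\star]$ and subtracting gives
\begin{equation}\label{eq:super}
\phi_i^{Q_j}(z_j)=\langle u_j,h^\star\rangle+b_j,\qquad
b_j\coloneqq\bigl\langle Q_j^*J_i^*y_j,\;h^\star-h_i[z_j,z^\star]\bigr\rangle .
\end{equation}
The endpoints of these segments are independent of $i$. By \eqref{eq:line}, both $\E\|h^\star\|$ and $\E\|h_i[z_j,z^\star]\|$ are at most $\BH$.

\emph{The term $b_j$.} The vector $J_i^*y_j$ is independent of $Q_j$. Since $y_j$ is a sum of independent centered vectors, $\E\|y_j\|^2\le(N-1)\rho^2\le\rho^2/\gamma$. Thus \eqref{eq:small} gives $\E\|Q_j^*J_i^*y_j\|^2\le\gamma\CH^2\rho^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bj}
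\E|b_j|^{1/2}\le\bigl(\E\|Q_j^*J_i^*y_j\|\bigr)^{1/2}(2\BH)^{1/2}\le\sqrt{2\sigma\rho}\;\gamma^{1/4}.
\end{equation}

\emph{The term $\langle u_j,h^\star\rangle$.} Let $\Gamma$ be the Gram matrix of $u_1,\dots,u_N$. Its diagonal entries are at most $\CH^2\rho^2$. For $j\ne l$,
\[
|\Gamma_{jl}|=|\langle z_j,J_iQ_ju_l\rangle|\le\CH\rho\,\|Q_ju_l\| .
\]
Since $u_l$ is independent of $Q_j$, \eqref{eq:small} gives $\E\Gamma_{jl}^2\le\gamma^2\CH^4\rho^4$. Bounding the off-diagonal part of $\Gamma$ by its Frobenius norm, we get
\[
\E\|\Gamma\|/N\le\CH^2\rho^2(1/N+\gamma)\le2\gamma\CH^2\rho^2 .
\]
The inequality $\sum_j\langle u_j,h\rangle^2\le\|\Gamma\|\|h\|^2$ holds for all $h\in\cH$ simultaneously, and so it holds for $h^\star$. Jensen's inequality and Cauchy--Schwarz now give
\begin{equation}\label{eq:uj}
\E\,\frac1N\sum_j|\langle u_j,h^\star\rangle|^{1/2}
\le\E\Bigl[\|h^\star\|^{1/2}\bigl(\|\Gamma\|/N\bigr)^{1/4}\Bigr]
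\le\sqrt{\sigma\rho}\;(2\gamma)^{1/4}.
\end{equation}

Take absolute values and square roots in \eqref{eq:super}, and average over $j$. The claim follows from \eqref{eq:bj}, \eqref{eq:uj}, and $2^{1/2}+2^{1/4}<3$.
\end{proof}

\subsection{Uniform approximation of the augmented gradients}

Put $e_i\coloneqq\phi_i^{\Pi_S-\Pi_G}=\phi_i^D+2\phi_i^Q$. Up to a constant, $e_i$ is the difference of two averages of $L$-smooth functions, so it is $2L$-smooth. Also $\nabla\RS-\nabla\RG=n^{-1}\sum_i\nabla e_i$. Comparing with the gradient at the origin gives
\begin{equation}\label{eq:cap}
\|\nabla e_i(\theta)\|\le\CH\tau\|h_{i,0}\|+2\CH\|Qh_{i,0}\|+2L\|\theta\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $Z$ denote the supremum in the theorem. For each outcome, choose $z$ with $\|z\|\le r$ and a unit vector $v$ such that $Z=n^{-1}\sum_i\langle v,\nabla e_i(z)\rangle$. Put
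\[
s=\alpha/L,\qquad z'=z+sv,\qquad\rho=r+s,\qquad q_i=\frac{e_i(z')-e_i(z)}s .
\]
By $2L$-smoothness, $Z\le n^{-1}\sum_iq_i+\alpha$.

We bound $q_i$ in two ways. Applying \eqref{eq:line} to $\phi_i^D$ gives
\[
q_i\le\CH\tau\|h_i[z,z']\|+a_i,\qquad a_i\coloneqq\frac2s\bigl(|\phi_i^Q(z)|+|\phi_i^Q(z')|\bigr).
\]
Integrating \eqref{eq:cap} along $[z,z']$ gives
\[
q_i\le\CH\tau\|h_{i,0}\|+2\CH\|Qh_{i,0}\|+2L\rho .
\]
Combine these using $\min\{a_i,2L\rho\}\le\sqrt{2L\rho a_i}$ and average over $i$. This yields
\[
Z\le2\sigma\tau+\alpha+\mathcal E,\qquad
\mathcal E\coloneqq\frac1n\sum_{i=1}^n\Bigl(2\CH\|Qh_{i,0}\|+\sqrt{2L\rho a_i}\Bigr).
\]
Apply \eqref{eq:small} to the fixed vectors $h_{i,0}$, and apply Lemma~\ref{lem:super} to $(Q,z)$ and to $(Q,z')$. We obtain
\[
\E\mathcal E\le2\sigma\gamma+2\sqrt{L\rho/s}\cdot6\sqrt{\sigma\rho}\,\gamma^{1/4}
=2\sigma\gamma+12(Lr+\alpha)\sqrt{\sigma/\alpha}\;\gamma^{1/4}.
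\]
Since $\alpha\le\sigma$ and $\gamma\le\gamma^{1/4}=2^{-k/8}$, Markov's inequality gives
\[
\mathbb P(\mathcal E>\alpha)\le14\,\frac\sigma\alpha\Bigl(1+\frac{Lr}\alpha\Bigr)2^{-k/8}.
\]
Finally, $2\sigma\tau=10\sigma\sqrt{k/m}$.
\end{proof}

\subsection{Proof of the main theorem}

An $L$-smooth function $F$ satisfies $F(\theta+u)\le F(\theta)+\langle\nabla F(\theta),u\rangle+\frac L2\|u\|^2$. Taking $u=-\zeta/L$ gives
\begin{equation}\label{eq:descent}
F(\theta-\zeta/L)\le F(\theta)-\frac1{2L}\|\nabla F(\theta)\|^2+\frac1{2L}\|\zeta-\nabla F(\theta)\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing \eqref{eq:descent} for $F=\RS$ along the iterates gives
\[
\sum_{t<T}\|\nabla\RS(\theta_t)\|^2\le2L\Delta\le T\epsilon^2/4 .
\]
Hence $\|\nabla\RS(\widehat\theta)\|\le\epsilon/2$. By Cauchy--Schwarz, every iterate has norm at most $r\coloneqq T\epsilon/(2L)$.

Apply Theorem~\ref{thm:uniform} with this $r$ and $\alpha=\epsilon/8$. Since $1+Lr/\alpha\le5T$, the failure probability is at most $560\,\sigma T2^{-k/8}/\epsilon\le\delta$. Outside the failure event,
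\[
\|\nabla\RG(\widehat\theta)\|\le\frac\epsilon2+10\sigma\sqrt{\frac km}+\frac\epsilon4\le\epsilon .\qedhere
\]
\end{proof}

\subsection{Relaxed hypotheses}

\begin{proof}[Proof of Proposition~\ref{prop:domain}]
By convexity of $\Theta$, the descent argument still applies. So $z=\widehat\theta$ satisfies $\|\nabla\RS(z)\|\le\epsilon/2$ and $\|z\|\le r=T\epsilon/(2L)$. In addition to \eqref{eq:cap}, we have
\[
\|\nabla e_i(z)\|\le\CH\tau\|h_{i,z}\|+2\|J_iQ\|\,\|h_{i,z}\| .
\]
Combining the two bounds as before gives $\|\nabla\RS(z)-\nabla\RG(z)\|\le2\sigma\tau+\mathcal E'$, where
\[
\mathcal E'\coloneqq\frac1n\sum_{i=1}^n\Bigl(2\CH\|Qh_{i,0}\|+2\sqrt{Lr\,\|J_iQ\|\,\|h_{i,z}\|}\Bigr).
\]
Apply \eqref{eq:small} to $J_i^*v$ and sum over an orthonormal basis $v$ of $\R^p$. This bounds the Hilbert--Schmidt norm and gives $\E\|J_iQ\|^2\le p\CH^22^{-k}$. By Cauchy--Schwarz,
\[
\E\mathcal E'\le2\sigma2^{-k/2}+2\sqrt{Lr\sigma}\,(p2^{-k})^{1/4}\le4\sigma T(p2^{-k})^{1/4}.
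\]
Since $p2^{-k}\le(\epsilon\delta/(560\sigma T))^8$, Markov's inequality gives $\mathbb P(\mathcal E'>\epsilon/4)\le\delta$. The result follows because $2\sigma\tau\le\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Each subproduct with $a\ne0$ is uniform on $G$. Subproducts with distinct nonzero exponent vectors are independent. Indeed, some $g_j$ occurs in exactly one of the two, and given the other samples, that subproduct is uniform while the other is fixed. For every fixed $\theta$, it follows that
\begin{equation}\label{eq:pairwise}
\E\|\nabla\RS(\theta)-\nabla\RG(\theta)\|^2\le\sigma_G^2/(2^k-1).
\end{equation}

Consider the ideal process $(\theta_t^\circ,\zeta_t^\circ)$ that uses $\nabla\RG$ in place of $\nabla\RS$. Its law does not depend on $S$. Since $\|\xi_t\|\le\epsilon/8$, summing \eqref{eq:descent} gives
\[
\min_{t<T}\|\nabla\RG(\theta_t^\circ)\|\le\sqrt{2L\Delta/T}+\epsilon/8\le5\epsilon/8 .
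\]
Selecting the smallest $\|\zeta_t^\circ\|$ loses at most $2\cdot\epsilon/8$. So the ideal output is always $\epsilon$-stationary.

Translating the noise distribution by $u$ changes it by at most $4\sqrt p\,\|u\|_1/\epsilon\le4p\|u\|/\epsilon$ in total variation. Fix $S$, and couple $\zeta_t$ and $\zeta_t^\circ$ maximally for as long as the two histories agree. The probability that they ever differ is at most
\[
\frac{4p}\epsilon\sum_{t<T}\E\bigl[\|\nabla\RS(\theta_t^\circ)-\nabla\RG(\theta_t^\circ)\|\bigm|S\bigr].
\]
The ideal trajectory is independent of $S$. By \eqref{eq:pairwise}, the mean of this bound is at most $4p\sigma_GT/(\epsilon\sqrt{2^k-1})\le\delta$.
\end{proof}

\subsection{Lower bounds}

In both constructions, $\{\pm1\}^d$ acts on $\mathcal X=\{\pm1\}^d$ by coordinatewise multiplication, and $x_1=(1,\dots,1)$. Let $\chi_1,\dots,\chi_M$ be distinct nontrivial characters, that is, products of the coordinates in distinct nonempty sets. Under the uniform distribution they are pairwise independent fair signs, and $V_g\chi_j=\chi_j(g)\chi_j$.

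\subsubsection{Arbitrary algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower-all}]
Let $H(0)=0$ and $H'(\theta)=\max\{-\frac12,\min\{\theta,\frac12\}\}$, and set
\[
\ell(x;\theta)=H(\theta)-3\epsilon\theta\sum_{j=1}^Mj\chi_j(x).
\]
This loss is convex and $1$-smooth. Let $\cH$ consist of the functions $v_0+\sum_jv_j\chi_j$, with squared norm $2v_0^2+2M\sum_{j\ge1}v_j^2$. The action is unitary, and $\CH=1$ is admissible by Cauchy--Schwarz. Also $\|h_{1,\theta}\|^2\le\frac12+18\epsilon^2M^4\le1$. Every $\RS$ has the form $H(\theta)-b\theta$ with $|b|\le3\epsilon M^2\le\frac12$, so its initial gap is $b^2/2\le1$. The instance is therefore normalized.

Let $G_0=\{\pm1\}^d$ and $G_j=\ker\chi_j$ for $1\le j\le M$. The mean of $\chi_l$ over $G_j$ is $1$ if $l=j$ and $0$ otherwise. The $\epsilon$-stationary points for $G_j$ thus form the set
\[
\Sigma_j=\{\theta:|H'(\theta)-3\epsilon j|\le\epsilon\},\qquad0\le j\le M,
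\]
and these sets are pairwise disjoint.

We may assume that the algorithm makes exactly $k$ calls. Run it with $G=G_0$. For each $j\ge1$, all samples lie in $G_j$ with probability $2^{-k}$. Conditionally on this event they are independent and uniform on $G_j$. Correctness for $G_j$ implies $\mathbb P(\widehat\theta\in\Sigma_j)\ge2^{-k}(1-\delta)$. The $M$ events $\{\widehat\theta\in\Sigma_j\}$ are disjoint failures for $G_0$, so $\delta\ge M2^{-k}(1-\delta)$.
\end{proof}

\subsubsection{Gradient descent on an independent sample}

\begin{proof}[Proof of Theorem~\ref{thm:lower-iid}]
Write $\theta^{(j)}$ for the $j$th coordinate of $\theta\in\R^M$. All implied constants below are absolute.

\emph{Construction.} Fix three smooth functions on $\R$, each bounded together with its first two derivatives:
\begin{itemize}
\item $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$;
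\item $u$ is nonnegative and nondecreasing, with $u'=1$ on $[-1,2]$;
\item $\omega$ is supported in $[-1,1]$, with $\omega'(0)=1$.
\end{itemize}
Let $\lambda=M+1\ge2$. For a constant $b\in(0,1)$ chosen below, define
\begin{gather*}
W_j(\theta)=\prod_{l<j}\psi(\theta^{(l)}/\lambda),\qquad f_j(\theta)=W_j(\theta)\,\omega(\theta^{(j)}),\\
F(\theta)=-2\epsilon\lambda\sum_{j=1}^MW_j(\theta)\,u(\theta^{(j)}/\lambda),\qquad
\ell(x;\theta)=F(\theta)+b\sum_{j=1}^M\chi_j(x)f_j(\theta).
\end{gather*}
Then $\RG=F$ and $\RS=F+b\sum_j\widehat\chi_jf_j$, where $\widehat\chi_j$ is the mean of $\chi_j$ over $S$.

\emph{Normalization.} The first and second partial derivatives of $W_j$ and of $W_j\,u(\theta^{(j)}/\lambda)$ are $\cO(\lambda^{-1})$ and $\cO(\lambda^{-2})$, respectively. Hence $\|\nabla W_j\|=\cO(M^{-1/2})$. The value, gradient, and Hessian of $f_j$ have norm $\cO(1)$, and those of $F$ have norm $\cO(\epsilon M^2)=\cO(c)$. The supports of the $f_j$ are pairwise disjoint: for $l<j$, we have $\theta^{(l)}\le1$ on the support of $f_l$ and $\theta^{(l)}\ge\lambda$ on that of $f_j$. So the smoothness constant and all initial gaps are $\cO(b+c)$.

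Let $\cH$ consist of the functions $h=v_0+\sum_j\chi_jv_j$ with $v_0,\dots,v_M\in\R^M$. Write $\tilde v_j$ for $v_j$ with its $j$th coordinate set to zero, and define
\[
\|h\|^2=3\|v_0\|^2+3\sum_{j\ge1}\bigl(v_j^{(j)}\bigr)^2+3M\sum_{j\ge1}\|\tilde v_j\|^2 .
\]
The action only changes the signs of the $v_j$, so it is unitary. Moreover,
\[
\|h(x)\|\le\|v_0\|+\Bigl(\sum_{j\ge1}\bigl(v_j^{(j)}\bigr)^2\Bigr)^{1/2}+\sum_{j\ge1}\|\tilde v_j\|\le\|h\| .
\]
For $h_{1,\theta}$ we have $v_0=\nabla F$ and $v_j=b\nabla f_j$. At most one $v_j$ with $j\ge1$ is nonzero, and $\tilde v_j=b\,\omega(\theta^{(j)})\nabla W_j$ has norm $\cO(bM^{-1/2})$. Thus $\|h_{1,\theta}\|=\cO(b+c)$. Fix $b$, and then $c\le b^2/4$, small enough that the instance is normalized. In particular, the step size is $1$ and $\|\nabla\RS\|\le1$.

\emph{One closed gate prevents stationarity.} Whenever $\theta^{(j)}<\lambda$, the terms with index above $j$ vanish near $\theta$, and so
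\begin{equation}\label{eq:partial}
\partial_j\RS(\theta)=W_j(\theta)\bigl(b\widehat\chi_j\,\omega'(\theta^{(j)})-2\epsilon\,u'(\theta^{(j)}/\lambda)\bigr).
\end{equation}
By \eqref{eq:partial}, a coordinate that is at most $-1$ does not decrease in the next step. Steps have length at most $1$, so all coordinates of all iterates are at least $-2$.

Put $\mu=2\epsilon/b<1$, and suppose $\widehat\chi_j\ge\mu$ for some $j$. By \eqref{eq:partial}, $\partial_j\RS\ge0$ on the hyperplane $\theta^{(j)}=0$. By $1$-smoothness, $\partial_j\RS(\theta)\ge\theta^{(j)}$ whenever $\theta^{(j)}\le0$. The half-space $\{\theta^{(j)}\le0\}$ is therefore invariant under GD and contains every iterate.

At any iterate $\theta$, let $l$ be the least index with $\theta^{(l)}\le2\lambda$. It exists because $\theta^{(j)}\le0$. Then $W_l(\theta)=1$ and $\theta^{(l)}/\lambda\in[-1,2]$, so the $l$th term of $F$ contributes $-2\epsilon$ to $\partial_lF(\theta)$. Every other term contributes at most zero, since $\psi,\psi',u\ge0$. Hence $\|\nabla\RG(\theta)\|\ge2\epsilon$ at every iterate.

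\emph{Probability of a closed gate.} Let $\pi=\mathbb P(\widehat\chi_1\ge\mu)$. We use the theorem of \citet{gm}: if $X\sim\mathrm{Bin}(m,q)$ and $q>1/m$, then $\mathbb P(X\ge mq)>1/4$. It shows that $m$ independent signs of mean $\mu$ have average at least $\mu$ with probability at least $1/4$; the case $m=1$ is immediate. Their likelihood ratio with respect to fair signs has second moment $(1+\mu^2)^m$. By Cauchy--Schwarz, $1/16\le\pi(1+\mu^2)^m$, so $\pi\ge\mathrm e^{-m\mu^2}/16$.

The events $\{\widehat\chi_j\ge\mu\}$ are pairwise independent. By the second-moment inequality, at least one occurs with probability at least $M\pi/(1+M\pi)$. Thus \eqref{eq:goal} forces $M\pi\le\delta/(1-\delta)\le2\delta$, which gives $m\mu^2\ge\log(M/(32\delta))$. The claim follows from $\mu^2=4\epsilon^2/b^2\le\epsilon^2/c$.
\end{proof}

\subsection{Optimal group-oracle complexity}

\begin{proof}[Proof of Corollary~\ref{cor}]
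Apply Theorems~\ref{thm:lower-all} and~\ref{thm:lower-iid} with $d=\lfloor\log_2N_0\rfloor$. For $\delta\le1/64$, both $\log(M(1-\delta)/\delta)$ and $\log(M/(32\delta))$ are at least $\frac16\log(M/\delta)$, which is of order $\Lambda$. This proves the lower bounds.

For the independent mode, the upper bound is the better of Theorem~\ref{thm:main} and the bound of \citet{tw} quoted after it.

For arbitrary algorithms, Theorem~\ref{thm:main} covers $N_0\ge1/\epsilon$. For smaller $N_0$ we use the classical generation bound, whose proof we include. Apply Lemma~\ref{lem:halving} to $\ell^2(G)$, with $G$ acting on itself by left multiplication, and sum over an orthonormal basis. This gives $\E\|\Pi^{(k)}-\Pi_G\|^2\le|G|2^{-k}$. If $g_1,\dots,g_k$ generate a proper subgroup, then its centered indicator is nonzero, is fixed by $\Pi^{(k)}$, and is annihilated by $\Pi_G$. In that case $\|\Pi^{(k)}-\Pi_G\|\ge1$. By Markov's inequality, $k=\lceil\log_2(N_0/\delta)\rceil$ samples generate $G$ with probability at least $1-\delta$. Enumerating the generated group and running GD on its full average then achieves \eqref{eq:goal}, by \eqref{eq:descent}, with no further oracle calls.
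\end{proof}

\end{document}
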